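\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lapmech}{\cM_{\mathrm{Lap}}}
\newcommand{\csmech}{\cM_{\mathrm{CS}}}
\newcommand{\swmech}{\cM_{\mathrm{SW}}}
\newcommand{\kamech}{\cM_{\mathrm{KA}}}
\newcommand{\alap}{\alpha_{\mathrm{Lap}}}
\newcommand{\acs}{\alpha_{\mathrm{CS}}}
\newcommand{\asw}{\alpha_{\mathrm{SW}}}
\newcommand{\dsw}{\delta_{\mathrm{SW}}}

\title{Fairness and Privacy of Disclosure Avoidance Systems\\ by Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical agencies protect tables by suppressing, swapping, or perturbing counts, and each method biases some cells more than others. Zhu, Fioretto, Van Hentenryck, Das, and Task bounded this disparity for three mechanisms and proved that the Laplace mechanism has the smallest bound. This paper gives a simpler proof of the three bounds and of their comparison. The leading term of each bound is the range of the counts times the probability that the mechanism intervenes, so the comparison is one between probabilities. The proof needs no integration or differentiation, removes one hypothesis, and gains a factor of four against swapping. Sharing randomness also gives short proofs of the accompanying privacy guarantees, one of which needs a correction.
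\end{abstract}

\section{Introduction}

Disclosure avoidance (DA) systems alter a dataset before publication in order to protect its respondents. Cell suppression \citep{kelly}, swapping \citep{dalenius}, and $k$-anonymity \citep{sweeney} are long-standing examples. Differential privacy (DP) \citep{dwork} offers a formal guarantee, usually obtained by adding noise.

To compare these approaches, \citet{source} introduced randomized versions of the three older methods. Their analysis culminates in their Theorem~10: if the smallest count lies between $2$ and the suppression threshold, the fairness bound of the Laplace mechanism is at most those of suppression and swapping. This is the main theorem reproved here. The original argument rests on their Proposition~1 and Theorems~7--9, which compute the bias of each mechanism and then estimate how much it varies. No other proof appears to have been published.

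\paragraph{Contributions}
(1) The paper proves the comparison and all three underlying bounds in one short, self-contained argument (Theorem~\ref{thm:main}). The comparison with suppression becomes an inclusion of events and needs no assumption on the counts. (2) It replaces the likelihood-ratio calculations behind the privacy guarantees by a single coupling inequality. The guarantees for suppression and $k$-anonymity follow in stronger forms. The guarantee for swapping is false as printed, and an optimal corrected version is proved. (3) It shows by example that the main theorem, which orders fairness bounds, does not extend to the exact disparities.

The tools are standard. Couplings are an established way to prove privacy \citep{barthe}. \citet[Section~2.3]{li} observed that sampling at rate $\beta$ already gives $(0,\beta)$-DP. Randomized response is often written as a mixture with the uniform law; see \citet{balle}. The exact bias of a clipped Laplace count is recorded by \citet{mcglinchey}. The closest precedent for the fairness argument is \citet[Proposition~2]{zhu22}, who bound a difference of biases under Gaussian noise by a range times a tail probability, using an integral formula.

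\section{Problem Setting}

A dataset $D$ is a list of records from a finite product of attribute domains. The $n$ possible records are called \emph{cells}, and $x_i\in\{0,\dots,B\}$ counts the records in cell $i$, where $B\ge1$. Some attributes are designated as quasi-identifiers, and together they take $n_Q$ values. Cells that agree on all other attributes form a \emph{class}, so each class has $n_Q$ cells. Two datasets are \emph{adjacent} if they differ in the value of one record.

A mechanism $\cM$ that releases a histogram has \emph{error} $\cM(D)_i-x_i$ in cell $i$. The expectation of this error is the \emph{bias} $\cB(\cM)_i$.

\begin{definition}[\citealp{zhu22}]
A mechanism $\cM$ is $\alpha$-fair on $D$ if $|\cB(\cM)_i-\cB(\cM)_j|\le\alpha$ for all cells $i,j$.
\end{definition}

\begin{definition}
A mechanism $\cM$ is $(\epsilon,\delta)$-DP if
$\Pr(\cM(D)\in O)\le e^{\epsilon}\Pr(\cM(D')\in O)+\delta$
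for all adjacent $D,D'$ and all events $O$.
\end{definition}

\section{Mechanisms for Private Data Release}

This section recalls the mechanisms, following the main text of \citet{source}. Fix $\epsilon>0$ and a threshold $k>0$. Let $\eta,\eta_1,\dots,\eta_n$ be independent centered Laplace variables of scale $2/\epsilon$, so that
\begin{equation}\label{eq:tail}
\Pr(\eta<-t)=\tfrac12e^{-\epsilon t/2}\qquad(t\ge0).
\end{equation}

\paragraph{Laplace mechanism.}
$\lapmech$ releases $\max\{x_i+\eta_i,0\}$ in cell $i$. This clipped version is the one analyzed in the proof of their Theorem~9. Without clipping, every bias is zero.

\paragraph{Cell suppression.}
$\csmech$ releases $k/2$ if $x_i+\eta_i<k$, in which case cell $i$ is \emph{suppressed}. Otherwise it releases $x_i$.

\paragraph{Swapping.}
$\swmech$ independently gives each cell a destination in its class and moves the whole count there. Counts with the same destination are added. The destination is the cell itself with probability $\gamma=e^\epsilon/(e^\epsilon+n_Q-1)$, and is each other cell of the class with probability $1/(e^\epsilon+n_Q-1)$. Equivalently, with probability
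\[
\lambda=\frac{n_Q}{e^\epsilon+n_Q-1}
\]
the destination is \emph{redrawn} uniformly from the entire class, and otherwise the count stays in place.

\paragraph{$k$-anonymity.}
$\kamech$ keeps each record independently with probability $\beta\in(0,1)$ and runs a fixed $k$-anonymization algorithm on the sample.

\section{Analysis Roadmap}

Privacy compares two datasets, while fairness compares two cells. In both cases the quantities being compared depend only on marginal distributions, so the two sides may share their randomness. Section~\ref{sec:privacy} applies this observation to datasets, and Section~\ref{sec:fairness} applies it to cells. The latter contains the main theorem and does not depend on the former. All proofs are in Appendix~\ref{app:proofs}.

\section{Privacy Analysis}\label{sec:privacy}

The three guarantees follow from the usual coupling inequality. Each has the form $(0,\delta)$, which implies $(\epsilon,\delta)$-DP.

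\begin{lemma}\label{lem:coupling}
Suppose that, for all adjacent $D,D'$, the outputs $\cM(D)$ and $\cM(D')$ can be coupled to agree with probability at least $1-\delta$. Then $\cM$ is $(0,\delta)$-DP.
\end{lemma}

\subsection{Differentially Private Cell Suppression}

The first result strengthens Theorem~1 of \citet{source}, which asserts $(\epsilon,\delta)$-DP with the same $\delta$.

\begin{theorem}\label{thm:cs}
If $k<B$, then $\csmech$ is $(0,\delta)$-DP with $\delta=1-\frac14e^{-\epsilon(B-k)}$.
\end{theorem}

\subsection{Differentially Private Swapping}

Theorem~3 of \citet{source} needs two corrections. First, swapping releases the class totals exactly, so no $\delta<1$ is possible if a record may change class. Their proof treats only changes within a class. Second, the last term in \eqref{eq:dsw} below is printed there with a minus sign, which the optimality statement rules out.

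\begin{theorem}\label{thm:sw}
Let $n_Q\ge2$, and restrict adjacency to changes within a class. Then $\swmech$ is $(0,\dsw)$-DP, where
\begin{equation}\label{eq:dsw}
\dsw=1-\frac{\lambda(2-\lambda)}{n_Q}
=1-\frac{1-\gamma^2}{n_Q-1}+\Big(\frac{1-\gamma}{n_Q-1}\Big)^2 .
\end{equation}
If $B\ge3$, it is not $(\epsilon',\delta)$-DP for any $\epsilon'\ge0$ and $\delta<\dsw$.
\end{theorem}

\subsection{Differentially Private $k$-anonymity}

Theorem~5 of \citet{source} asserts $(\epsilon,d)$-DP with
\[
d=1-\min_{1\le w\le B}\Pr\big(\mathrm{Bin}(w,\beta)\le\lfloor(1-e^{-\epsilon})w\rfloor\big)^2 .
\]
(Their binomial mass function has $\beta^w$ in place of $\beta^j$, a misprint that only increases $d$.) This guarantee turns out to be implied by the observation of \citet{li}.

\begin{theorem}\label{thm:ka}
$\kamech$ is $(0,\beta)$-DP, and $\beta\le d$.
\end{theorem}

\section{Fairness Analysis}\label{sec:fairness}

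Fix $D$ and label the cells so that $x_1\le\dots\le x_n$. Put
\[
\Delta=x_n-x_1,\qquad R=\max\{|k/2-x_1|,\,|k/2-x_n|\},
\]
and let
\[
q=\Pr(x_1+\eta<0)=\tfrac12e^{-\epsilon x_1/2},\qquad p_i=\Pr(x_i+\eta<k).
\]
Thus $q$, $p_1$, and $\lambda$ are the probabilities that the smallest cell is clipped, suppressed, and redrawn.

\begin{theorem}[Main theorem]\label{thm:main}
The mechanisms $\lapmech$, $\csmech$, and $\swmech$ are respectively $\alap$-, $\acs$-, and $\asw$-fair, where
\[
\alap=q\Delta,\qquad \acs=p_1\Delta+(p_1-p_n)R,\qquad \asw=2\lambda\Delta .
\]
Moreover, $\alap\le\acs$ for every histogram, and $\alap\le\asw/4$ whenever $x_1\ge2$.
\end{theorem}

These are exactly the constants in Theorems~7--9 of \citet{source}. In particular, $2\le x_1\le k$ implies $\alap\le\acs$ and $\alap\le\asw$, which is their Theorem~10. The assumption $x_1\le k$ is therefore unnecessary. The assumption $x_1\ge2$ cannot be dropped: if $x_1\le1$, then $q\ge\frac12e^{-\epsilon/2}$ and $\lambda\le n_Qe^{-\epsilon}$, so $q>2\lambda$ for large $\epsilon$.

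\paragraph{Comparison with the original proof.}
For the Laplace mechanism, the original proof uses the closed form of the bias and a mean value inequality. Here it suffices that all cells have the same error unless one is clipped. For swapping, the original combines a bias computation, a zero-sum identity, and four extremal indices. Here each expected count is a weighted average of true counts. For suppression, the original algebraic splitting becomes a count of how many of two cells are suppressed.

The original comparison with suppression passes through $q\le\frac12\le p_1$, which is where $x_1\le k$ enters. Here $q\le p_1$ holds because a noisy count below $0$ is also below $k$. The elementary estimate $\lambda\ge e^{-\epsilon}$ is kept from the original. With $q$ and $p_i$ read as probabilities, the bounds $\alap$, $\acs$ and their comparison hold for any integrable noise, including the discrete Gaussian.

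\paragraph{Scope of the comparison.}
Both Theorem~\ref{thm:main} and the original theorem compare upper bounds on the disparity. The corresponding statement about exact disparities is false, even under the original hypothesis.

\begin{proposition}\label{prop:example}
There is an instance with $2\le x_1\le k$ on which $\csmech$ and $\swmech$ are $0$-fair but $\lapmech$ is not.
\end{proposition}

\section{Conclusion}

This paper reproved the fairness comparison of \citet{source} by expressing each bound through the probability that a mechanism intervenes. With shared noise, two cells have equal errors unless clipping or suppression occurs, and clipping is the rarer event. The same device, applied to adjacent datasets, gives the privacy guarantees and the optimal $\delta$ for swapping.

\appendix
\section{Missing Proofs}\label{app:proofs}

\subsection{Privacy}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
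For coupled outputs $Y,Y'$ and any event $O$,
\[
\Pr(Y\in O)\le\Pr(Y'\in O)+\Pr(Y\ne Y').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Let the changed record move from cell $i$ to cell $j\ne i$, and use the same noise in both runs. If $\eta_i,\eta_j<k-B$, both runs suppress both cells, so the outputs agree. By \eqref{eq:tail}, this event has probability $\frac14e^{-\epsilon(B-k)}$. Apply Lemma~\ref{lem:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sw}]
Let the changed record move from cell $i$ to cell $j\ne i$ in the same class, and use the same destinations in both runs. The outputs agree when $i$ and $j$ have the same destination. This requires at least one of them to be redrawn, which has probability $\lambda(2-\lambda)$, and it then occurs with probability $1/n_Q$. Lemma~\ref{lem:coupling} gives the guarantee. For the second expression in \eqref{eq:dsw}, put $\rho=\lambda/n_Q=(1-\gamma)/(n_Q-1)$. Since $\gamma=1-\lambda+\rho$, one has $\rho(2-\lambda)=\rho(1+\gamma)-\rho^2$.

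For optimality, let $D'$ have all counts equal to $2$, and obtain $D$ by moving one record from $i$ to $j$. The output on $D'$ never has an odd entry. The output on $D$ has one exactly when $i$ and $j$ have different destinations, which has probability $\dsw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ka}]
Use the same sampling coins in both runs. With probability $1-\beta$ the changed record is dropped and the samples coincide, so Lemma~\ref{lem:coupling} applies. Taking $w=1$ in the definition of $d$ gives $d\ge1-(1-\beta)^2\ge\beta$.
\end{proof}

\subsection{Fairness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing every $\eta_i$ by the same variable $\eta$ changes no bias. Do so, and note that two biases differ by at most the expected absolute difference of the two errors.

\emph{Laplace.} The error in cell $i$ is $\max\{\eta,-x_i\}$. Two such errors differ by at most $\Delta$, and they are equal unless $x_1+\eta<0$. This gives $q\Delta$.

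\emph{Suppression.} The error in cell $i$ is $k/2-x_i$ if the cell is suppressed, and $0$ otherwise. If both of two cells are suppressed, then $x_1+\eta<k$ and their errors differ by at most $\Delta$. If exactly one is, then $x_1+\eta<k\le x_n+\eta$ and their errors differ by at most $R$. This gives $p_1\Delta+(p_1-p_n)R$.

\emph{Swapping.} The expected output in cell $i$ is $(1-\lambda)x_i+\lambda\bar x_i$, where $\bar x_i\in[x_1,x_n]$ is the mean count of its class. Every bias $\lambda(\bar x_i-x_i)$ therefore lies in $[-\lambda\Delta,\lambda\Delta]$. This gives $2\lambda\Delta$.

\emph{Comparison.} The event $x_1+\eta<0$ implies $x_1+\eta<k$, so $\alap=q\Delta\le p_1\Delta\le\acs$. If $x_1\ge2$, then $2q\le e^{-\epsilon}\le\lambda$, the last step because $e^\epsilon+n_Q-1\le n_Qe^\epsilon$. Hence $\alap\le\asw/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $k=2$, $\epsilon=2\ln2$, and two classes with counts $(2,2)$ and $(3,3)$. Swapping is unbiased because every count equals its class mean. The suppression biases are $(1-2)\cdot\frac12$ and $(1-3)\cdot\frac14$, which are equal. The Laplace biases differ, because $\max\{\eta,-2\}\ge\max\{\eta,-3\}$, with strict inequality on the event $\eta<-2$ of positive probability.
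\end{proof}

\end{document}
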